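# Thompson sampling without maximization: a polynomial-time MCMC sampler for short-lengthscale Gaussian process priors on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling evaluates a point drawn from the posterior law of the maximizer. Its standard implementation maximizes a posterior sample path. We show that the law can be sampled in polynomial time in a regime where the maximizer of a path cannot be found.

The domain is the $d$-dimensional unit sphere, with $d$ large. The objective is drawn from a squared exponential prior with lengthscale at most $c(\log d)^{-1/4}$, or a Matérn prior with $\nu>2$ and lengthscale at most $c(\log d)^{-1/2}$. The data are polynomially many evaluations chosen by any adaptive policy. The noise level and the lengthscale are at least inverse polynomial.

We derive a closed-form posterior ratio. A Metropolis–Hastings sampler using it reproduces Thompson sampling on the continuous domain, with any prescribed inverse polynomial error in expected total variation. In the same regime, polynomially many noisy evaluations of a sample path do not reveal even the approximate direction of its maximizer.

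## Introduction

Bayesian optimization (BO) chooses evaluations of a black-box function using a Gaussian process (GP) posterior. Thompson sampling (TS) is among its most common rules. Analyses of TS assume exact maximization of a sample path, either over the domain or over a grid of size exponential in the dimension (Russo and Van Roy 2014; Chowdhury and Gopalan 2017). Implementations use a few thousand candidates.

The authors of MCMC-BO (Anonymous) observed that TS needs only the *law* of the maximizer. They proposed to reach this law with a Metropolis–Hastings (MH) chain. The chain needs the ratio of the maximizer's density at two points. They regarded this ratio as intractable and substituted the odds that one point beats the other. Their idea raises a basic question: is sampling the law actually easier than maximizing the path?

We prove that it can be, for standard kernels and polynomially large adaptive data sets. A sample path splits into a smooth trend and a rough remainder. The remainder makes maximization hard. The data say almost nothing about its highest peaks, so it can be integrated out. What is left is an explicit density depending on the trend and its first two derivatives.

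**Contributions.** All results concern objectives drawn from the prior on a high dimensional sphere, under the lengthscale, noise and budget conditions stated in Methods.

1) We identify the posterior law of the maximizer and the maximum, up to inverse polynomial error (Theorem 1).
2) We give a polynomial-time MCMC sampler for this law (Theorem 2).
3) We show that polynomially many noisy evaluations cannot locate the maximizer of a path. At the long end of the permitted lengthscales, data-independent candidate sets of size $\exp(d^{0.99})$ also fail to reproduce TS (Theorem 3).

## Related Work

High dimensional implementations of TS restrict or adapt the candidate set (Eriksson et al. 2019; Sweet 2024; Fan and Pleiss 2026), or optimize a sample path locally (Wilson et al. 2020; Adebiyi, Do, and Zhang 2024). Bijl et al. (2016) approximate the maximizer's law with particles. Wang, Zhou, and Jegelka (2016) approximate it by treating function values as independent. Bloor et al. (2026) sample a Boltzmann law of an acquisition function. To our knowledge, no earlier method has both a total variation guarantee for continuous TS with these kernels and running time polynomial in the dimension.

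The principle that high peaks form a Poisson process is classical (Aldous 1989), and their intensity comes from the Kac–Rice formula (Adler and Taylor 2007; Auffinger and Ben Arous 2013). The closest rigorous result is by Subag and Zeitouni (2017), who prove a Poisson limit for the extreme critical values of pure spherical spin glasses. There the location of the maximizer is uniform by symmetry. We need its nonuniform law in the presence of a trend, jointly with adaptive data.

Our proof borrows Palm couplings from Poisson approximation (Barbour and Brown 1992) and planting from random optimization (Achlioptas and Coja-Oghlan 2008). The view of high degree components as noise is familiar from kernel regression (Ghorbani et al. 2021). Huang and Sellke (2021) prove hardness of maximizing spin glasses for Lipschitz algorithms.

## Methods

Let $\mathbb S$ be the unit sphere in $\mathbb R^{m}$, where $m=d+1$. It has area $|\mathbb S|$ and uniform probability measure $\omega$. Derivatives on $\mathbb S$ are covariant, and $\|s\|_{C^j}$ is the largest operator norm of a derivative of order $0,\dots,j$.

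Fix $q\ge1$. A *policy* chooses points $x_i$ adaptively and observes $y_i=f(x_i)+\varepsilon_i$. The noise variables are independent centered Gaussians with known standard deviations at least $d^{-q}$. The transcript, including the policy's random seed, is $\mathcal D$.

### Gaussian Process

We use kernels
$$k(x,y)=\kappa\Big(\frac{|x-y|^2}{2\ell^2}\Big),\qquad \kappa(t)=\mathbb E e^{-\Theta t}.$$
Here $\Theta>0$ has a fixed law with $\mathbb E\Theta=1$ and $\mathbb E[\Theta^{2+\alpha}+\Theta^{-\alpha}]<\infty$ for some $\alpha\in(0,1)$. Up to the normalization of $\ell$, this includes the squared exponential (SE), Matérn with $\nu>2$, and rational quadratic kernels.

Put $L=\ell^{-2}$ and assume $L\le d^q$. Define
$$U=\sqrt{d\log L},\qquad r=e^{-\sqrt{\log d}},\qquad K=\lceil(3q+7)\sqrt{\log d}\rceil,\qquad \eta=d^{-3q-5}.$$
On the sphere, $k(x,y)=\xi(\langle x,y\rangle)$, where
$$\xi(R)=\kappa(L(1-R))=\sum_{p\ge0}a_pR^p,\qquad a_p=\mathbb E\frac{e^{-L\Theta}(L\Theta)^p}{p!}.$$
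Thus a draw from $\mathrm{GP}(0,k)$ is $\sum_p\sqrt{a_p}H_p$, where the $H_p$ are independent Gaussian polynomials with covariances $\langle x,y\rangle^p$.

**Definition 1.** Fix $B\ge1$, and let $C_*$ be sufficiently large in terms of $\kappa,q,B$. We consider two models $f=s+h$, with independent *trend* $s$ and *remainder* $h$.

- **Model I (one lengthscale).** Here $f\sim\mathrm{GP}(0,k)$ and
$$\kappa(L/2)\le \exp(-C_*\sqrt{\log d}).\tag{1}$$
The trend is $s=\sum_{p\le K}\sqrt{a_p}H_p$. It is *admissible* if $\|s\|_{C^4}\le r^3\sqrt d$.

- **Model II (trend with ripples).** Here $h\sim\mathrm{GP}(0,k)$, the kernel is SE or Matérn with $\nu>2$, and $L\ge(\log d)^{C_*}$. The trend may have any law. It is *admissible* if $\|s\|_{C^2}\le BU$.

Condition (1) bounds the correlation between points at distance one. It holds for SE when $\ell\le c(\log d)^{-1/4}$ and for Matérn when $\ell\le c(\log d)^{-1/2}$. In Model I the trend is admissible with probability at least $1-e^{-d}$ (Lemma 1).

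Write $\zeta(\langle x,y\rangle)$ for the covariance of $h$, and $\zeta_j=\zeta^{(j)}(1)$.

### Thompson Sampling

Let $M=\max f$. The maximizer $x^*$ is almost surely unique (Kim and Pollard 1990, Lemma 2.6). TS draws its next point from
$$p_{\mathcal D}=\operatorname{Law}(x^*\mid\mathcal D).$$

### The Posterior Ratio

For a symmetric $d\times d$ matrix $A$, let $e_j(A)$ be the elementary symmetric polynomials of its eigenvalues. Set
$$\mathsf P(A)=\sum_{0\le j\le d/2}(2j-1)!!\,\big(\zeta_1-\zeta_1^2/\zeta_0\big)^j e_{d-2j}(A).$$
Let $\bar s=\max s$ and $u_+=\bar s+2U$. For $u\in I_s=[\bar s+U/2,u_+]$ and $v=u-s(x)$, define
$$\rho_s(x,u)=\frac{|\mathbb S|}{(2\pi\zeta_0)^{1/2}(2\pi\zeta_1)^{d/2}}
\exp\Big(-\frac{v^2}{2\zeta_0}-\frac{|\nabla s(x)|^2}{2\zeta_1}\Big)\,
\mathsf P\Big(\frac{\zeta_1v}{\zeta_0}I-\nabla^2s(x)\Big).\tag{2}$$
This is positive for admissible $s$ and large $d$ (Lemma 2). Put
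$$\lambda(u)=\int\rho_s(x,u)\,\omega(dx),\qquad \Lambda(u)=\int_u^{u_+}\lambda.$$

**Definition 2.** $Q_s$ is the probability measure on $\mathbb S\times I_s$ proportional to $\rho_s(x,u)e^{-\Lambda(u)}\,\omega(dx)\,du$.

It describes the highest point of a Poisson process with intensity $\rho_s$. Given $s$ and $u$, the ratio that an MH chain needs is $\rho_s(x',u)/\rho_s(x,u)$. It involves the trend at only two points.

### Sampling with the MH Algorithm

Fix $x_0\in\mathbb S$. For a level $u$ and $\beta\in[0,1]$, let
$$V(x)=\log\frac{\rho_s(x,u)}{\rho_s(x_0,u)},\qquad
\Psi(z)=\frac m2|z|^2e^{-2\beta V(z/|z|)/m}\quad(z\in\mathbb R^m).$$
The routine $\mathrm{MH}(u,\beta)$ starts at $z\sim\mathcal N(0,I/(2m))$ and makes $Cm^2$ transitions, for a large absolute constant $C$. In each transition it stays put with probability $1/2$. Otherwise it proposes $z'\sim\mathcal N(z,I/(2m^2))$ and accepts with probability $\min\{1,e^{\Psi(z)-\Psi(z')}\}$. It returns $z/|z|$.

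**Algorithm 1: Thompson sampling in Model I**

**Input:** data $\mathcal D$.

1. Whenever $(s,\nabla s,\nabla^2s)$ is needed at a point, draw it from its Gaussian law given $\mathcal D$ and all earlier such draws.
2. Place a grid of mesh at most $\eta/d$ on $[3U/4,3U/2]$. At each grid point $u$, average $V(\mathrm{MH}(u,\beta))$ over $\lceil d^4\eta^{-2}\rceil$ runs with independent uniform $\beta$. Add $\log\rho_s(x_0,u)$ to obtain $\log\hat\lambda(u)$. Extend $\hat\lambda$ as a step function.
3. Draw $E\sim\mathrm{Exp}(1)$ and solve $\int_u^{3U/2}\hat\lambda=E$.
4. Return $\mathrm{MH}(u,1)$.

If a step is undefined, return $x_0$.

## Theoretical Analysis

All statements hold for $d$ sufficiently large in terms of $\kappa,q,B$. Proofs are in the appendices.

**Theorem 1.** *In either model, fix an admissible trend $s$. For every policy making at most $2d^q$ evaluations, even one that knows $s$,*
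$$\mathrm{TV}\Big(\operatorname{Law}(x^*,M,\mathcal D\mid s),\ Q_s\otimes\operatorname{Law}(\mathcal D\mid s)\Big)\le d^{-q-1}.$$

Up to this error, the data affect the maximizer only through the trend. The proof plants a peak in an independent copy of $h$. The planted peak dominates its neighborhood, and the policy almost never visits that neighborhood.

We count real arithmetic, elementary functions, Gaussian and uniform draws, and evaluations of $\kappa$ and $a_0,\dots,a_K$ as unit operations.

**Theorem 2.** *In Model I, let $\mathcal D$ come from any policy making at most $d^q$ evaluations. Algorithm 1 uses $d^{O(q)}$ operations, and its output law $\hat p_{\mathcal D}$ satisfies*
$$\mathbb E\,\mathrm{TV}(\hat p_{\mathcal D},p_{\mathcal D})\le d^{-q}.$$

**Corollary 1.** *Take Model I and Algorithm 1 with parameter $2q$. A run of at most $d^q$ evaluations using Algorithm 1, sequentially or in batches, can be coupled to a run of exact TS on the same objective so that they agree with probability at least $1-d^{-q}$.*

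The next theorem separates this sampler from the two usual implementations.

**Theorem 3.** *Consider Model I.*

*(a) Let $f'$ be a posterior sample given at most $d^q$ evaluations. A procedure with unlimited computation receives the data and makes at most $d^q$ adaptive evaluations of $f'$, with Gaussian noise of standard deviation at least $d^{-q}$. Its output $\hat x\in\mathbb S$ satisfies*
$$\mathbb P\big(|\langle\hat x,\operatorname{argmax}f'\rangle|\ge2e^{-\sqrt{\log d}}\big)\le d^{-q}.$$

*(b) Suppose $q\ge3$ and $|\kappa'(L)|=d^{-o(1)}$. Take $d^3$ uniformly random evaluations with noise variance at most one. With probability $1-o(1)$, the law $p_{\mathcal D}$ gives mass $1-o(1)$ to a cap of measure at most $\exp(-d^{1-o(1)})$. Any set of $\exp(d^{0.99})$ candidates chosen independently of the data misses this cap with probability $1-o(1)$.*

The additional kernel condition in (b) holds for SE when $L=o(\log d)$ and for Matérn when $L=o(\log^2d)$. Both ranges overlap (1). At much shorter lengthscales the trend in Model I is negligible and TS is nearly uniform.

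Theorem 1 also covers priors under which TS attains most of the maximum.

**Corollary 2.** *In Model II, let $s(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,B^2(\log L)I)$. After at most $d^q$ evaluations, TS can be sampled in $d^{O(q)}$ operations with expected total variation error at most $d^{-q}$. If $B\ge10$ and $q\ge3$, then after $d^3$ uniformly random evaluations with noise variance at most one, its draw $X$ satisfies $f(X)\ge(1-10/B)\max f$ with probability $1-o(1)$.*

## Conclusion and Future Work

For short-lengthscale priors on the sphere, MCMC can carry out Thompson sampling in polynomial time although a sample path cannot be maximized from polynomially many noisy evaluations. This proves, in that regime, that targeting the law of the maximizer has a real computational advantage.

The results are asymptotic, the polynomial is large, and we report no experiments. The guarantees average over data generated by the prior. They give no sublinear regret bound in Model I. Constant lengthscales, domains with boundary, and misspecified objectives remain open.

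## References

Achlioptas, D.; and Coja-Oghlan, A. 2008. Algorithmic barriers from phase transitions. *FOCS*.

Adebiyi, T. A.; Do, B.; and Zhang, R. 2024. Optimizing posterior samples for Bayesian optimization via rootfinding. arXiv:2410.22322.

Adler, R. J.; and Taylor, J. E. 2007. *Random Fields and Geometry*. Springer.

Aldous, D. 1989. *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Andrieu, C.; Lee, A.; Power, S.; and Wang, A. Q. 2024. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 34.

Anonymous. Improving sample efficiency of high dimensional Bayesian optimization with MCMC on approximated posterior ratio. Manuscript.

Armentano, D.; Azaïs, J.-M.; and León, J. R. 2025. On a general Kac–Rice formula for the measure of a level set. *Annals of Applied Probability*, 35.

Auffinger, A.; and Ben Arous, G. 2013. Complexity of random smooth functions on the high-dimensional sphere. *Annals of Probability*, 41.

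Azaïs, J.-M.; and Wschebor, M. 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Barbour, A. D.; and Brown, T. C. 1992. Stein's method and point process approximation. *Stochastic Processes and their Applications*, 43.

Bijl, H.; Schön, T. B.; van Wingerden, J.-W.; and Verhaegen, M. 2016. A sequential Monte Carlo approach to Thompson sampling for Bayesian optimization. arXiv:1604.00169.

Bloor, M.; Xu, L.; Stojic, H.; and Picheny, V. 2026. B3O: Scalable Boltzmann batch Bayesian optimization. arXiv:2606.30228.

Chowdhury, S. R.; and Gopalan, A. 2017. On kernelized multi-armed bandits. *ICML*.

Eriksson, D.; Pearce, M.; Gardner, J.; Turner, R. D.; and Poloczek, M. 2019. Scalable global optimization via local Bayesian optimization. *NeurIPS*.

Fan, D.; and Pleiss, G. 2026. Adaptive candidate point Thompson sampling for high-dimensional Bayesian optimization. arXiv:2604.08891.

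Ghorbani, B.; Mei, S.; Misiakiewicz, T.; and Montanari, A. 2021. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49.

Huang, B.; and Sellke, M. 2021. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

Kim, J.; and Pollard, D. 1990. Cube root asymptotics. *Annals of Statistics*, 18.

Russo, D.; and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39.

Subag, E.; and Zeitouni, O. 2017. The extremal process of critical points of the pure p-spin spherical spin glass model. *Probability Theory and Related Fields*, 168.

Sweet, D. 2024. Fast, precise Thompson sampling for Bayesian optimization. arXiv:2411.17071.

Wang, Z.; Zhou, B.; and Jegelka, S. 2016. Optimization as estimation with Gaussian processes in bandit settings. *AISTATS*.

Wilson, J. T.; Borovitskiy, V.; Terenin, A.; Mostowsky, P.; and Deisenroth, M. P. 2020. Efficiently sampling functions from Gaussian process posteriors. *ICML*.

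## Appendix A: Theoretical Analysis

Constants $c,C$ depend only on $\kappa,q,B$. Estimates are uniform over admissible trends. A quantity is *negligible* if it is eventually smaller than every inverse power of $d$. In both models $L\to\infty$, so $\sqrt d=o(U)$.

We use the Kac–Rice formula in the following form. For a Gaussian field with $C^2$ paths and nondegenerate gradient, and measurable $\varphi\ge0$,
$$\mathbb E\sum_{x:\nabla f(x)=0}\varphi(x,f)
=|\mathbb S|\int p_{\nabla f(x)}(0)\,\mathbb E\big[|\det\nabla^2f(x)|\,\varphi(x,f)\mid\nabla f(x)=0\big]\,\omega(dx).\tag{3}$$
See Azaïs and Wschebor (2009, Chapter 6) and Armentano, Azaïs, and León (2025). The formula for bounded continuous weights identifies two finite measures on $\mathbb S\times C^2(\mathbb S)$, so it extends to measurable weights.

### A.1 The trend and the local structure

**Lemma 1.** *In Model I, $w:=\sum_{p\le K}a_p\le r^8$, and $s$ is admissible with probability at least $1-e^{-d}$. In both models, $\zeta_0=1-o(1)$, $\zeta_1\sim L$ and $\zeta_2\asymp L^2$.*

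*Proof.* We have $w\le2^K\xi(1/2)=2^K\kappa(L/2)\le r^8$ once $C_*\ge3q+15$.

The increments of $s$ have variance at most $Kw|x-y|^2$. Sudakov–Fernique and Gaussian concentration give $\max|s|\le C\sqrt{Kwd}$ with probability at least $1-e^{-d}$.

A derivative of order at most four can be computed on a great subsphere of dimension four. There it is bounded by iterated derivatives along rotations. Each such derivative preserves polynomial degree and costs a factor at most $K$, by Bernstein's inequality. Hence $\|s\|_{C^4}\le CK^{9/2}r^4\sqrt d\le r^3\sqrt d$.

Finally, $\xi^{(j)}(1)=L^j\mathbb E\Theta^j$ for $j\le2$. Removing the trend changes these numbers by at most $K^2w=o(1)$. ∎

Fix $x$, and write $y=Rx+y_\perp$ with $R=\langle x,y\rangle$. Expanding the covariance of $H_p$ gives
$$H_p(y)=R^pX_p+\sqrt p\,R^{p-1}\langle g_p,y_\perp\rangle+\tfrac12\sqrt{p(p-1)}\,R^{p-2}y_\perp^\top W_py_\perp+\cdots.$$
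Here $X_p$ and $g_p$ are standard Gaussian, and $W_p$ is a GOE matrix with off-diagonal variance one. They are independent of each other and of the higher terms. Summing over the degrees in $h$ yields
$$\nabla h(x)=\sqrt{\zeta_1}\,g,\qquad
\nabla^2h(x)=-\frac{\zeta_1}{\zeta_0}h(x)I+N,\qquad N=\sqrt{\zeta_2}\,W+bZI,$$
where $b^2=\zeta_2+\zeta_1-\zeta_1^2/\zeta_0\le CL^2$. The variables $h(x),g,W,Z$ are independent, $g$ is standard Gaussian, $W$ is GOE, and $Z$ is a unit-variance linear combination of the $X_p$.

The regression of $h(y)$ on these variables is $h(x)\zeta(R)/\zeta_0+\mathcal R[g,W,Z](y)$, where
$$\mathcal R[g,W,Z](y)=\frac{\zeta'(R)}{\sqrt{\zeta_1}}\langle g,y_\perp\rangle+\frac{\zeta''(R)}{2\sqrt{\zeta_2}}y_\perp^\top Wy_\perp+\chi(R)Z.\tag{4}$$
Cauchy–Schwarz gives $|\chi(R)|\le\sqrt{\zeta(R^2)}$. For fixed arguments, we also have everywhere on $\mathbb S$
$$|\mathcal R|+L^{-1}\|\nabla^2\mathcal R\|\le C(|g|+\|W\|+|Z|).\tag{5}$$
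Indeed, along a great circle $y_\perp$ stays in one plane, so $W$ may be compressed to that plane. Then $\mathcal R(y)$ is the covariance of $h(y)$ with a Gaussian variable of standard deviation at most $|g|+\|W\|+|Z|$. Since $h$ and its second derivative along the circle have variances at most $1$ and $CL^2$, Cauchy–Schwarz gives (5). The same argument bounds the left side of (5) by $C$ for the function $\zeta(R)$.

Lastly,
$$\mathbb E\det(A-N)=\mathsf P(A).\tag{6}$$
To see this, diagonalize $A$ and expand in principal minors of $N$. Odd minors have mean zero. By Wick's formula, a minor of size $2j$ has mean $(2j-1)!!(b^2-\zeta_2)^j$ (Adler and Taylor 2007, Section 11.6).

### A.2 The intensity of high peaks

Let $\mathcal E=\{\|W\|+|Z|\le C_0\sqrt d\}$, where $C_0$ is chosen so that $\mathbb P(\mathcal E^c)\le e^{-10d}$. For $v\ge U/4$ and $|G|,\|H\|\le2BU$, put
$$\tau=\zeta_1v/\zeta_0,\qquad A=\tau I-H.$$
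Let $\Phi(v,G,H)$ be the logarithm of (2), with $(\nabla s,\nabla^2s)$ replaced by $(G,H)$ and $\mathsf P(A)$ replaced by $\mathbb E[\det(A-N);\mathcal E]$.

**Lemma 2.** *On this range of arguments:*

*(a) $A-N$ is positive definite on $\mathcal E$, and*
$$\mathbb E[|\det(A-N)|;\mathcal E^c]\le e^{-d}\,\mathbb E[\det(A-N);\mathcal E].$$

*(b)* $\displaystyle\Phi=\frac{U^2}2-\frac{v^2}{2\zeta_0}+\frac d2\log\frac{v^2}d+O(d).$

*(c) Suppose $v\le5BU$. Then $\partial_v\Phi\le0$. Along a curve of arguments whose first two derivatives have norm at most $\delta$,*
$$|\dot\Phi|\le CU\delta,\qquad|\ddot\Phi|\le C(U\delta+\delta^2).$$

*Proof.* We have $\tau\asymp Lv$ and $\|H\|=o(\tau)$. On $\mathcal E$, $\|N\|\le CL\sqrt d=o(\tau)$, so the spectrum of $A-N$ lies in $[\tau/2,2\tau]$. Thus
$$\tfrac12(\tau/2)^d\le\mathbb E[\det(A-N);\mathcal E]\le(2\tau)^d.$$
Also $(\mathbb E\|N\|^{2d})^{1/(2d)}\le CL\sqrt d$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is at most $(2\tau)^de^{-5d}$. This proves (a). Part (b) follows from the same bounds and $\log|\mathbb S|=-\frac d2\log d+O(d)$.

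For (c), write $J=A-N$, and let $\mathbb E'$ denote expectation weighted by $\det J\,\mathbf 1_{\mathcal E}$. The first two derivatives of $\log\mathbb E[\det J;\mathcal E]$ in a symmetric direction $S$ are
$$\mathbb E'\operatorname{tr}(J^{-1}S),\qquad
\operatorname{Var}'\operatorname{tr}(J^{-1}S)-\mathbb E'\operatorname{tr}\big((J^{-1}S)^2\big).$$
The first is at most $2d\|S\|/\tau$ in absolute value. The second is at least $-4d\|S\|^2/\tau^2$. It is also nonpositive by Prékopa's theorem, because $\mathcal E$ is convex and the determinant is log-concave on positive definite matrices.

Now $\|\dot A\|,\|\ddot A\|\le CL\delta$ and $d/U=o(U)$. Adding the two quadratic terms of $\Phi$ gives the stated bounds, as well as $\partial_v\Phi=-v/\zeta_0+O(d/U)<0$. ∎

For the rest of Appendix A, condition on an admissible $s$. In the proofs we use
$$\rho(x,u)=\exp\Phi(u-s(x),\nabla s(x),\nabla^2s(x))$$
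in place of (2), and define $\lambda$ and $\Lambda$ from it. By (6) and Lemma 2(a), the two versions agree within a factor $1\pm e^{-d}$. This changes $Q_s$ negligibly, since the region $\Lambda>d$ has mass $O(e^{-d})$. By (3), the same $\rho$ is the intensity of local maxima within that factor.

Let $\pi_u=\rho(\cdot,u)\,\omega/\lambda(u)$. Define $T$ and a neighborhood $\mathcal N(x)$ as follows, with $R=\langle x,y\rangle$:

| | $T$ | $\mathcal N(x)$ |
|---|---|---|
| Model I | $(\log L)^{3/\alpha}$ | $\{y:\lvert R\rvert\ge2r\}$ |
| Model II | $(\log d)^3$ | $\{y:L(1-\lvert R\rvert)\le T\}$ |

The relation $y\in\mathcal N(x)$ is symmetric. The ratio $\log T/\log L$ tends to zero in Model I and is at most $3/C_*$ in Model II.

**Lemma 3.** *(a) Both $\mathbb P(M>\bar s+5U/4)$ and $\Lambda(\bar s+5U/4)$ are at most $e^{-d}$. There is a level $u_-=\bar s+(1+o(1))U$ with $\Lambda(u_-)=d$, and $\lambda\le CUd$ on $[u_-,u_+]$.*

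*(b) $\pi_u(\mathcal N(z))$ is negligible, uniformly in $z\in\mathbb S$ and $u\in I_s$.*

*Proof.* Integrating the estimate of Lemma 2(b) over $v\ge5U/4$ gives the two tail bounds.

A ball of radius $1/\log L$ around a maximizer of $s$ has measure $e^{-o(U^2)}$, and $s=\bar s-o(U)$ on it. Lemma 2(b) therefore gives, uniformly on $I_s$,
$$\log\lambda(u)=\tfrac12\big(U^2-(u-\bar s)^2\big)+o(U^2),\qquad \rho(x,u)\le e^{o(U^2)}\lambda(u).\tag{7}$$
This locates $u_-$. Lemma 2(c) gives $-CU\le(\log\lambda)'\le0$. Hence $\lambda(u)\le\lambda(u_-)\le CU\Lambda(u_-)$ for $u\ge u_-$.

In Model II, $\omega(\mathcal N(z))\le(2T/L)^{d/2}\le e^{-U^2/4}$, so (b) follows from (7).

In Model I, compare $s$ with the zero trend using Lemma 2(c). The oscillation of $\log\rho(\cdot,u)$ is at most $CUr^3\sqrt d=o(r^2d)$, so
$$\rho(x,u)\le e^{o(r^2d)}\lambda(u).\tag{8}$$
Since $\omega(|R|\ge2r)\le2e^{-2r^2d}$ and $r^2d=d^{1-o(1)}$, part (b) follows. ∎

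### A.3 Planting a peak

Fix $x$ and $u\in[u_-,u_+]$. Put $v=u-s(x)$ and $g'=-\nabla s(x)/\sqrt{\zeta_1}$. Independently of $h$, draw $(W',Z')$ from the law of $(W,Z)$ weighted by $\det(A-N)\mathbf 1_{\mathcal E}$, where $A=(\zeta_1v/\zeta_0)I-\nabla^2s(x)$. Define
$$f^{x,u}=f+(v-h(x))\frac{\zeta(R)}{\zeta_0}+\mathcal R[g'-g,\,W'-W,\,Z'-Z].\tag{9}$$
The residual of a Gaussian regression is independent of the regressors. Hence $f^{x,u}$ has the weighted conditional law appearing in (3), given $f(x)=u$ and restricted to $\mathcal E$.

**Lemma 4.** *Except with negligible probability, uniformly in $x$ and $u$:*

*(a) $|f^{x,u}-f|\le\eta$ outside $\mathcal N(x)$;*

*(b) if $M\le u-\eta$, then $\max f^{x,u}=u$;*

*(c) if $M>u+\eta$, then $\max f^{x,u}>u$.*

*Proof.* We may assume that $|h(x)|,|g|,\|W\|,|Z|\le C\sqrt d$. The primed variables obey the same bounds. Put $t=L(1-|R|)$.

**Step 1: the size of the correction.** By (4) and (9), $|f^{x,u}-f|\le CU\,\Gamma(R)$, where
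$$\Gamma(R)=\zeta(|R|)+\zeta'(|R|)\sqrt{\frac{1-R^2}L}+\zeta''(|R|)\frac{1-R^2}L+\sqrt{\zeta(R^2)}.$$
For $j\le2$,
$$\zeta^{(j)}(|R|)\le L^j\mathbb E[\Theta^je^{-\Theta t}]\le C(L/t)^j\kappa(t/2).$$
Also $1-R^2\le2t/L$. Consequently,
$$\Gamma(R)\le C\sqrt{\kappa(t/2)}\qquad(t\ge1).\tag{10}$$
In Model I, $\zeta$ contains only degrees above $K$, so
$$\Gamma(R)\le CK^2|R|^{K-1}\qquad(|R|\le1/2).\tag{11}$$
In Model I, (a) follows from (11), because $(2r)^{K-1}\le d^{-3q-7+o(1)}$. In Model II it follows from (10) and $\kappa(t)\le Ce^{-c\sqrt t}$.

**Step 2: the two caps $t\le T$.** Except with probability $Ce^{-d}$,
$$\sup_{t\le T}|h|\le C\sqrt{d\log T},\qquad \sup_{t\le1}\|\nabla^2h\|\le CL\sqrt d.\tag{12}$$
To prove this, write a draw from $\mathrm{GP}(0,k)$ as $\tilde f(\sqrt L\,y)$, where $\tilde f$ is stationary on $\mathbb R^m$ with spectral law $\sqrt\Theta\,\mathcal N(0,I)$. It has unit variance and is $1$-Lipschitz in $L^2$.

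Because $\mathbb E\Theta^{2+\alpha}<\infty$, its first and second directional derivatives have bounded variance and are $\alpha$-Hölder in $L^2$, jointly in the point and the unit direction. The constants do not depend on $d$. Dudley's bound and Gaussian concentration, on balls of radii $\sqrt{2T}$ and $\sqrt2$, give (12) for this field. They also give $C^2$ paths. In Model I, subtract the low degree part and use Lemma 1. The resulting event concerns $h$ alone, so conditioning on $s$ does not affect it.

By taking $C_*$ and $d$ large, we can make $C\sqrt{d\log T}\le\epsilon_0U$ for any prescribed constant $\epsilon_0>0$. Thus $f<u_-$ on both caps.

On the cap around $-x$, we have $|\zeta(R)|\le\kappa(L)+o(1)=o(1)$. Then (5) and (9) give $f^{x,u}<u$ there.

On the cap around $x$, write
$$f^{x,u}=s(x)+v\,\zeta(R)/\zeta_0+e.$$
By construction, $e(x)=0$ and $\nabla e(x)=0$. By (5), (12) and admissibility, $|e|\le2\epsilon_0U$ on this cap, and $\|\nabla^2e\|=o(LU)$ for $t\le1$. Taylor's theorem gives $|e|\le2\epsilon_0U\min(1,t)$.

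The function $\zeta$ is increasing and convex on $[0,1]$, and $\zeta(1-1/L)\le\kappa(1)<1$. Hence $1-\zeta(R)/\zeta_0\ge c\min(1,t)$. Since $v\ge U/2$, a small choice of $\epsilon_0$ gives $f^{x,u}\le u$ on this cap.

**Step 3: the rest of $\mathcal N(x)$.** This region is empty in Model II. In Model I, put
$$\psi(y)=c_0(d/U)R^4$$
for a small constant $c_0>0$. We claim that
$$|f^{x,u}-f|\le\psi/2\qquad(t\ge T).\tag{13}$$
Since $U^2/d=\log L$, it suffices that $\Gamma(R)\log L=o(R^4)$ uniformly. For $|R|\le1/2$ this follows from (11). For $|R|\ge1/2$ it follows from (10) and $\kappa(T/2)\le CT^{-\alpha}=C(\log L)^{-3}$.

The value, gradient and Hessian of $\psi$ are bounded by $Cc_0(d/U)R^2$. Choose $c_0$ so that, by Lemma 2(c), adding $\psi$ to the trend increases $\log\rho$ by at most $dR^2/8$.

By (3) and (8), the expected number of local maxima of $f+\psi$ with $|R|\ge r$ and value in $[u_-,u_+]$ is at most
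$$2d\,e^{o(r^2d)}\int_{|R|\ge r}e^{dR^2/8}\,d\omega.$$
This is negligible, because $R$ has density at most $C\sqrt d\,e^{-(d-2)R^2/2}$. Values above $u_+$ are excluded by Lemma 3(a), as $\psi=o(U)$.

Thus the global maximum of $f+\psi$ is either below $u_-$ or attained where $|R|<r$. In both cases,
$$\max(f+\psi)\le\max(M,u_-)+c_0(d/U)r^4.$$
On $\mathcal N(x)$ we have $\psi/2\ge8c_0(d/U)r^4$, and therefore $f+\psi/2<\max(M,u_-)$. By (13), both $f$ and $f^{x,u}$ are below $\max(M,u_-)$ on $\mathcal N(x)\cap\{t\ge T\}$.

**Step 4: conclusion.** If $M\le u-\eta$, Steps 1–3 give $f^{x,u}\le u$ everywhere, with equality at $x$. If $M>u+\eta$, Steps 2 and 3 show that $x^*\notin\mathcal N(x)$. Part (a) then gives $f^{x,u}(x^*)>u$. ∎

### A.4 Proof of Theorem 1

Here $\|\cdot\|$ denotes the total variation norm of a signed measure. Let $\nu$ be the law of $(x^*,M,\mathcal D)$ restricted to $M\in[u_-,u_+]$. Let $\mathcal D^{x,u}$ be the transcript of the policy run on $f^{x,u}$. By (3) and Lemma 2(a), $\nu$ differs by norm at most $de^{-d}$ from
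$$\rho(x,u)\,\mathbb P\big(\max f^{x,u}=u,\ \mathcal D^{x,u}\in\cdot\big)\,\omega(dx)\,du.\tag{14}$$
We compare this with
$$\tilde\nu=\rho(x,u)\,F_u\,\omega(dx)\,du,\qquad F_u=\mathbb P(M\le u,\ \mathcal D\in\cdot).$$

Fix $u$, and draw $x\sim\pi_u$ independently of $f$ and of the run on $f$. By Lemma 3(b) and a union bound, that run enters $\mathcal N(x)$ with negligible probability.

Give the two runs the same seed, and couple their observations maximally for as long as their transcripts agree. By Lemma 4(a), an evaluation outside $\mathcal N(x)$ breaks the coupling with probability at most $\eta d^q$. Hence
$$\mathbb P(\mathcal D^{x,u}\ne\mathcal D)\le Cd^{2q}\eta.$$
By Lemma 4(b,c), the events $\{\max f^{x,u}=u\}$ and $\{M\le u\}$ agree unless $|M-u|\le\eta$ or a negligible event occurs.

Integrate against $\lambda(u)\,du$. Since $\Lambda(u_-)=d$, $\lambda\le CUd$ and $\int\mathbb P(|M-u|\le\eta)\,du=2\eta$, we obtain
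$$\|\nu-\tilde\nu\|\le\Delta:=Cd^{2q+2}\eta.\tag{15}$$

It remains to identify $F_u$. Integrating out $x$ in (15) gives the measure-valued equation
$$dF_u=\lambda(u)F_u\,du+\mathsf E(du,\cdot)\quad\text{on }[u_-,u_+],\qquad\|\mathsf E\|\le\Delta.$$
Multiply by $e^{\Lambda(u)}$ and integrate:
$$F_u=e^{-\Lambda(u)}F_{u_+}-\int_{(u,u_+]}e^{\Lambda(u')-\Lambda(u)}\,\mathsf E(du',\cdot).$$
The integrand is at most one. By Lemma 3(a), $\|F_{u_+}-\operatorname{Law}(\mathcal D)\|\le e^{-d}$. Therefore
$$\|F_u-e^{-\Lambda(u)}\operatorname{Law}(\mathcal D)\|\le\Delta+e^{-d}.$$

Substituting this into $\tilde\nu$ shows that $\nu$ is within $Cd\Delta\le Cd^{-q-2}$ of
$$\mathbf 1_{[u_-,u_+]}(u)\,\rho(x,u)e^{-\Lambda(u)}\,\omega(dx)\,du\otimes\operatorname{Law}(\mathcal D).$$
This measure has mass $1-e^{-d}$ and differs negligibly from $Q_s\otimes\operatorname{Law}(\mathcal D)$. In particular, $M$ lies outside $[u_-,u_+]$ with probability $O(d^{-q-2})$. The theorem follows. ∎

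## Appendix B: Analysis of the Sampler

We use Theorem 1 of Andrieu et al. (2024). If $\Psi$ on $\mathbb R^m$ is $m_0$-strongly convex and has an $m_1$-Lipschitz gradient, then random walk Metropolis for $e^{-\Psi}$ with increments $\mathcal N(0,I/(m_1m))$ has spectral gap at least $c\,m_0/(m_1m)$.

### B.1 Proof of Theorem 2

Given an adaptive transcript, $(s,h)$ has the usual Gaussian posterior for the realized design. Step 1 therefore has the same law as drawing all of $s$ from its posterior and revealing it on demand. Condition on this draw and suppose it is admissible.

We analyze the algorithm with the version of $\rho$ from Appendix A. Using (2) changes $V$ by $O(e^{-d})$. Over polynomially many transitions, this changes the output law negligibly.

**Mixing.** Apply Lemma 2(c) along a unit-speed geodesic, in a parallel frame. For $u\in[3U/4,3U/2]\subset I_s$, it gives
$$\|V\|_{C^2}\le CUr^3\sqrt d=o(d).$$
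Hence $e^{-2\beta V/m}=1+o(1)$ in $C^2$. The function $\Psi$ is homogeneous of degree two and is $C^1$ at the origin. Its Hessian elsewhere is $m(I+o(1))$. We may thus take $m_0=m/2$ and $m_1=2m$, so the lazy chain has gap at least $c/m$.

Since $m|z|^2/4\le\Psi(z)\le m|z|^2$, the initial density is at most $2^m$ times the stationary density. After $Cm^2$ transitions, the total variation error is at most $e^{-d}$.

Finally, for $x\in\mathbb S$,
$$\int_0^\infty e^{-\Psi(ax)}a^{m-1}\,da\ \propto\ e^{\beta V(x)}.$$
So $\mathrm{MH}(u,\beta)$ samples the density proportional to $e^{\beta V}$ with error at most $e^{-d}$. For $\beta=1$ this is $\pi_u$.

**The level.** Let $\mathbb E_\beta$ denote expectation under that density. Differentiating $\log\int e^{\beta V}d\omega$ in $\beta$ gives
$$\log\lambda(u)=\log\rho(x_0,u)+\int_0^1\mathbb E_\beta V\,d\beta.$$
Since $|V|\le d$, Hoeffding's inequality shows that every estimate in Step 2 has error at most $2\eta$, except with negligible probability. Also $|(\log\lambda)'|\le CU\le d$. Thus $\hat\lambda=(1+O(\eta))\lambda$ throughout the interval.

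By Lemma 3(a), the density of the level in Step 3 is then $(1+O(d\eta))\lambda e^{-\Lambda}$ on $[u_-,3U/2]$. This interval carries all but negligible mass under $Q_s$. The returned point and its level therefore have law within $O(d\eta)$ of $Q_s$.

**Conclusion.** Averaged over $\mathcal D$, the posterior draw of $s$ has its prior law. By Lemma 1 it is inadmissible with probability at most $e^{-d}$. Integrating Theorem 1 over $s$ gives
$$\mathbb E\,\mathrm{TV}(\hat p_{\mathcal D},p_{\mathcal D})\le d^{-q-1}+O(d\eta)+O(e^{-d})\le d^{-q}.$$

The algorithm requests $d^{O(q)}$ scalar values and derivatives of $s$. Their covariances with each other and with the observations are derivatives of the known polynomial $\sum_{p\le K}a_p\langle x,y\rangle^p$. Gaussian conditioning and the computation of $\mathsf P$ from a characteristic polynomial take polynomial time. ∎

### B.2 Proof of Corollary 1

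Exact TS is itself a policy. Couple each pair of draws maximally until the runs first differ. By Theorem 2 with parameter $2q$, applied to the histories of exact TS, each draw causes the first difference with probability at most $d^{-2q}$. Sum over the draws. ∎

## Appendix C: Lower Bounds and Linear Trends

### C.1 Proof of Theorem 3

**(a)** The pair $(\mathcal D,f')$ has the same law as $(\mathcal D,f)$. The original policy followed by the procedure is thus a single policy with at most $2d^q$ evaluations, and $\hat x$ is a function of its transcript.

By Theorem 1, given an admissible $s$, we may replace the maximizer by an independent draw from $Q_s$ at a cost of $d^{-q-1}$. By Lemma 3(b), this draw lies in $\mathcal N(\hat x)$ with negligible probability. Lemma 1 handles inadmissible trends.

**(b)** Let $\gamma=|\kappa'(L)|=a_1/L$ and
$$\theta=m\int xf(x)\,\omega(dx).$$
By rotational invariance, $\theta\sim\mathcal N(0,\sigma_1^2I)$, where
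$$\sigma_1^2=m\int R\,\xi(R)\,d\omega\in[a_1,1].$$
The field $f_0=f-\langle\theta,\cdot\rangle$ is independent of $\theta$ and has covariance $\xi(R)-\sigma_1^2R$.

Since $1-\xi(R)\le L(1-R)$, each increment variance of $f_0$ is at most $1-\gamma$ times that of $f$. Sudakov–Fernique gives
$$\mathbb E\max f_0\le(1-\gamma/2)\,\mathbb E\max f.$$
Both maxima have variance at most one. Theorem 1 and Lemma 1 then imply $\mathbb E\max f\ge\sqrt d$. Because $\gamma\sqrt d\to\infty$, with probability $1-o(1)$ we have
$$\langle\theta,x^*\rangle\ge\max f-\max f_0\ge\gamma\sqrt d/3.$$

For $n=d^3$, the estimator $\hat\theta=(m/n)\sum_iy_ix_i$ satisfies $\mathbb E|\hat\theta-\theta|^2\le2m^2/n=o(1)$. Also $|\hat\theta|\le2\sqrt d$ with probability $1-o(1)$. Hence $x^*$ lies with probability $1-o(1)$ in the cap
$$\{x:\langle x,\hat\theta/|\hat\theta|\rangle\ge\gamma/8\}.$$
This cap is determined by the data, so Markov's inequality gives the claim about $p_{\mathcal D}$. Its measure is at most $e^{-d\gamma^2/128}$. Its center is uniformly distributed, so a union bound gives the claim about candidates. ∎

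### C.2 Proof of Corollary 2

Here $\bar s=\|s\|_{C^4}=|\theta|$. The trend is admissible with constant $2B$ except with negligible probability.

Draw $\theta$ from its Gaussian posterior. The function $\rho(x,u)$ depends only on $u$ and the angle between $x$ and $\theta$. By Lemma 2(c), its logarithm has a Lipschitz constant polynomial in $d$. A two-dimensional grid of polynomial size therefore approximates $\rho$ within a factor $1\pm\eta$. As in B.1, this gives a sampler for the angle and level under $Q_s$ with error $O(d\eta)$. The remaining direction is uniform. Theorem 1 proves the first claim.

For the second claim, all of the following hold with probability $1-o(1)$. We have $|\theta|=(1+o(1))BU$. Lemma 3(a), applied to $\pm h$ with zero trend, gives $\max|h|\le2U$. The estimator from C.1 satisfies $|\hat\theta-\theta|=O(\sqrt d)=o(U)$.

A posterior draw $(\theta',h')$ has the same joint law with the data as $(\theta,h)$. Hence $|\theta'-\theta|=o(U)$ and $\max|h'|\le2U$. Its maximizer $X$ satisfies $\langle\theta',X\rangle\ge|\theta'|-4U$. Therefore
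$$f(X)\ge(B-7)U,\qquad\max f\le(B+3)U,$$
which gives $f(X)\ge(1-10/B)\max f$. ∎
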